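\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\floatstyle{ruled}
\newfloat{procedure}{H}{lop}
\floatname{procedure}{Algorithm}

\title{Approximate Counting, the Lov\'asz Local Lemma\\ and an Exchange Between Two Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\normalsize
We give a short proof of Moitra's theorem: when the width of a CNF formula is at least logarithmic in its maximum degree, its solutions can be approximately counted by a deterministic algorithm and approximately sampled, in polynomial time for fixed width and degree. We match his running time bounds under a weaker hypothesis.

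Both algorithms come from one observation. Two random solutions can almost always trade their values on a small set around a given clause and both remain solutions. The trade still works when one solution is replaced by a local imitation, obtained from a linear program whose constraints are elementary properties of the true marginals. The only outside theorem we use is that linear programs can be solved in polynomial time.
\end{abstract}

\section{Introduction}

\subsection{Background}

This paper gives a new and short route to counting and sampling under conditions like those of the Lov\'asz Local Lemma. Throughout, $\Phi$ is a CNF formula with $n$ variables and $m\geq 1$ clauses. Every clause has at least $k$ and at most $2k$ literals, on distinct variables, and no variable occurs in more than $d$ clauses. We call satisfying assignments \emph{solutions}, and take logarithms to base $2$.

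The local lemma \cite{EL} guarantees a solution once $k\geq \log d+\log k+O(1)$. Moitra \cite{M} proved that if $k\geq 60\log d+60\log k+300$ and $\log d\geq 5\log k+20$, then one can also estimate the number of solutions deterministically and sample one almost uniformly. Both tasks become $NP$-hard when $k\leq 2\log d-O(1)$ \cite{BGGGS, M}.

Moitra's proof has several stages. It marks some of the variables, couples two conditional distributions on them, controls the coupling with $3$-trees, encodes it in a linear program, and certifies the program by a fractional matching. Fixing variables can destroy the hypothesis, so counting and sampling then each need one more argument. Later work improved the theorem using Markov chains on the marked variables \cite{FGYZ}, an adaptive choice of the variables to fix \cite{JPV}, and recursive marginal samplers \cite{HWY1, HWY2}. Wang and Yin \cite{WY} added clauses one at a time instead of fixing variables. They reached the constant $4.82$ in place of $60$ with a linear program that models a recursive coupling of two formulas.

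The optimal constant $2$ was recently obtained, for general constraints, by Liu, Wang, Yin, Zhang and Zhou \cite{LWYZZ}. Theirs is also the simplest earlier proof of the counting result that we know. It regroups inclusion--exclusion according to a canonical $2$-tree, turns the result into a nonlinear recursion, and shows that truncation errors contract. Sampling takes a second construction on top of this expansion: a walk guided by a flow in the work of Achlioptas \cite{Ach}, an auxiliary Markov chain in that of Jain, Mizgerd and Pham \cite{JMP}, or a recursive repair procedure in \cite{LWYZZ}. This suggests:

\begin{question}
Is there a single short argument that proves both halves of Moitra's theorem?
\end{question}

\subsection{Our Results}

We give such an argument, and prove:

\begin{theorem}\label{thm:main}
Suppose that $k\geq 12\log d+12\log k+40$, and let $0<\varepsilon<1$. There is a deterministic algorithm that computes the number of solutions of $\Phi$ within a factor $1\pm\varepsilon$. There is also a randomized algorithm whose output is within $\varepsilon$ of a uniformly random solution in total variation distance. Both run in time $(n/\varepsilon)^{O(d^2k)}$.
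\end{theorem}

The two parts appear below as Theorems~\ref{thm:count} and~\ref{thm:sample}. With $\varepsilon=1/n^c$ they contain Theorems 6.2 and 6.4 of \cite{M}, whose running times are polynomial in $m$ and, respectively, $n^{cd^2k}$ and $n^{cd^2k^2}$.

Here is the idea. Given two assignments, call a clause \emph{safe} if one of its literals is true in both. Any mixture of the two assignments satisfies a safe clause. For a random pair nearly all clauses are safe, so a given clause $a$ usually lies in a small set $U$ of variables whose boundary is crossed only by safe clauses. Exchanging the values on $U$ then permutes pairs of solutions. Consequently, if we overwrite a random solution $x$ on $U$ with an independent random solution $y$, we still have a random solution.

We cannot generate $y$. However, the argument looks at only logarithmically many of its values, and uses only linear facts about their probabilities. So any numbers satisfying these facts can stand in for the distribution of $y$. The overwritten assignment is still nearly uniform, and it agrees with the imitation of $y$ on $a$. Hence the imitation satisfies $a$ with nearly the right probability, which gives counting. Conditioning it to satisfy $a$ adds the clause $a$ to our sample, which gives sampling.

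The proof needs no marking, no algorithmic local lemma, no signed expansion, no recursion for marginals and no mixing time. Its one tail estimate is a union bound for independent fair coins. We claim only simplicity: the results of \cite{WY, LWYZZ, Ach, JMP} cover a wider range of parameters, and the last three do not use linear programming.

\subsection{Further Connections}

Several of our ingredients are borrowed. Using a linear program in place of unknown marginals is Moitra's idea \cite{M}. Adding one clause at a time, and using one program both to count and to update a sample, is due to Wang and Yin \cite{WY}, whose proof is the closest to ours in outline. Exchanging two independent configurations on a finite cluster is how van den Berg \cite{vdB} proved uniqueness of Gibbs measures. Pairs of assignments also underlie the inclusion--exclusion flow of Achlioptas \cite{Ach}. Linear programs that impose the Gibbs equations on local marginals have been studied for spin systems by Cho and Sun \cite{CS} and by Fawzi and Fawzi \cite{FF}. Our way of growing $U$ and bounding its size descends from Beck \cite{B} and Alon \cite{A}, and resembles the greedy procedures in \cite{LWYZZ, Ach}. What we add is the exchange across safe clauses between a true solution and an imitation. It takes the place of both the coupling and the certification of the program.

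\section{Preliminaries}

We assume the hypothesis of Theorem~\ref{thm:main} from now on. Since $2^{40/6}>100$, it gives
\begin{equation}\label{eq:hyp}
100\,k^2d^2\leq 2^{k/6}.
\end{equation}
Fix an order on the variables and on the clauses. We also write a clause for its set of variables. A \emph{subformula} $\Psi$ is a set of clauses of $\Phi$, viewed as a formula on all $n$ variables. Let $Z(\Psi)$ be its number of solutions and $\mu_\Psi$ the uniform distribution on them. For a partial assignment $\sigma$, let $|\sigma|$ be the number of variables it sets, and let $\mu_\Psi(\sigma)$ be the probability that a random solution extends it. Let $\Psi_\sigma$ be the formula left after deleting the clauses that $\sigma$ satisfies and the literals that it makes false. We say that $\sigma$ \emph{falsifies} a clause if it makes all of its literals false.

We need the following standard form of the local lemma \cite{EL, HSS}, and include its proof.

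\begin{lemma}\label{lem:lll}
Let $q=2^{1-k}$ and let $\Psi$ be a subformula. Then $Z(\Psi)\geq(1-q)Z(\Psi- b)>0$ for every $b\in\Psi$. If exactly $j$ clauses of $\Psi$ contain a variable set by $\sigma$, then
$$\mu_\Psi(\sigma)\leq 2^{-|\sigma|}(1-q)^{-j}.$$
\end{lemma}

\begin{proof}
We use induction on the number of clauses; the empty formula is trivial. A clause $b\in\Psi$ meets at most $2kd$ clauses, and $2kdq\leq 1/2$ by \eqref{eq:hyp}. So by induction a random solution of $\Psi-b$ falsifies $b$ with probability at most $2^{-k}(1-q)^{-2kd}\leq q$. This proves the first claim, and shows that $\mu_\Psi(\sigma)\leq\mu_{\Psi-b}(\sigma)/(1-q)$. If $j>0$, take $b$ to be one of the $j$ clauses and use induction again. If $j=0$, then $\mu_\Psi(\sigma)=2^{-|\sigma|}$.
\end{proof}

\section{An Exchange Procedure}

\subsection{Safe Clauses}

In this section and the next, fix a subformula $\Psi$, a clause $a$ of $\Phi$ that we wish to add to it, and an integer $t\geq1$. Set
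$$\ell=16k^2d^2t\qquad\mbox{and}\qquad\delta=2^{-kt/30}.$$

\begin{definition}
A clause is \emph{safe} for a pair of assignments $x,y$ if one of its literals is true in both $x$ and $y$. For a set $W$ of variables, $\overline W$ is the union of all clauses of $\Phi$ that have at least $k/2$ variables in $W$.
\end{definition}

The following procedure looks for a set on which $x$ and $y$ can be exchanged. To \emph{read} a variable is to look up its values in $x$ and in $y$. Variables are read one at a time, in order within a clause, and never twice.

\begin{procedure}
\caption{\textsc{Explore}. \textbf{Input:} assignments $x$ and $y$}
\begin{enumerate}\itemsep 0pt
\item Read the variables of $a$, and set $W=a$.
\item While some clause of $\Phi$ meets $\overline W$ and has not been examined:
\item \quad \emph{Examine} the first such clause $b$, by reading its variables.
\item \quad If $b$ is not safe and $b\not\subseteq\overline W$, then \emph{absorb} it: $W\leftarrow W\cup b$.
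\item \quad If $t$ clauses have been absorbed, then \emph{abort}.
\item Return $U=\overline W$.
\end{enumerate}
\end{procedure}

The set $\overline W$ contains $W$ and only grows. So if the procedure returns $U$, then $a\subseteq U$, and
\begin{equation}\label{eq:boundary}
\mbox{every clause that meets $U$ has been read in full, and is safe or contained in $U$.}
\end{equation}

The \emph{transcript} of a run is the pair $(\sigma,\tau)$ of restrictions of $x$ and $y$ to the variables read. It determines the run. Call it \emph{good} if the run does not abort and neither $\sigma$ nor $\tau$ falsifies a clause of $\Psi$. For a good transcript, let $(\sigma',\tau')$ be the result of exchanging the values of $\sigma$ and $\tau$ on $U$.

\begin{lemma}\label{lem:exchange}
The map $(\sigma,\tau)\mapsto(\sigma',\tau')$ is an involution on the good transcripts. Moreover $\Psi_{\sigma'}=\Psi_\sigma$ and $\Psi_{\tau'}=\Psi_\tau$.
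\end{lemma}

\begin{proof}
The steps of a run depend only on which clauses are safe, and exchanging the two values of a variable does not affect safety. So $(\sigma',\tau')$ is a transcript that returns the same $U$, and a second exchange restores $(\sigma,\tau)$.

The exchange does not touch clauses that are disjoint from $U$. A clause $b\in\Psi$ that meets $U$ has been read in full, so $\sigma$ and $\tau$ both satisfy it. If $b\subseteq U$, these two satisfying assignments of $b$ just trade places. Otherwise $b$ is safe by \eqref{eq:boundary}, and its common true literal stays true. Either way $\sigma'$ and $\tau'$ both satisfy $b$. Hence $(\sigma',\tau')$ is good and the simplified formulas are unchanged.
\end{proof}

\subsection{How Often Does the Procedure Abort?}

It will be enough to answer this for uniformly random assignments, which need not be solutions.

\begin{lemma}\label{lem:abort}
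Every run reads at most $\ell$ variables. If $x$ and $y$ are independent and uniform on $\{T,F\}^n$, then the run aborts with probability at most $4^{-t}\delta$.
\end{lemma}

\begin{proof}
When the last examination begins, $W$ is a union of at most $t$ clauses, so $|W|\leq 2kt$. At most $d|W|/(k/2)\leq 4dt$ clauses have $k/2$ or more variables in $W$, so $|\overline W|\leq 8kdt$. Thus at most $8kd^2t$ clauses meet $\overline W$. They include $a$ and all examined clauses, and together they have at most $\ell$ variables.

Number the examinations in an aborted run, and record the $t$ numbers at which a clause was absorbed. There are at most $\binom{8kd^2t}{t}\leq(8ekd^2)^t$ possible records. A record determines the absorbed clauses, because the next clause to be examined depends only on the earlier decisions to absorb or not.

Fix a record that can occur. A clause is absorbed only when it is not contained in $\overline W$, so it brings more than $k/2$ new variables into $W$. Hence the $t$ absorbed clauses cover at least $kt/2$ variables. For none of these clauses to be safe, each covered variable $v$ must avoid a specified one of the four values of $(x_v,y_v)$. So the record occurs with probability at most $(3/4)^{kt/2}\leq 2^{-kt/5}$. Since $32ekd^2\leq 2^{k/6}$ by \eqref{eq:hyp}, the probability of aborting is at most
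$$\big(8ekd^2\cdot 2^{-k/5}\big)^t\leq 4^{-t}\,2^{kt/6-kt/5}=4^{-t}\delta,$$
as claimed.
\end{proof}

\section{Imitating a Random Solution}

\subsection{A Linear Program}

We now write down what we need to know about the distribution of $y$.

\begin{definition}\label{def:lp}
An \emph{imitation} of $\mu_\Psi$ assigns a number $\nu(\tau)$ to each partial assignment $\tau$ that is, at some moment of some run, the part of $y$ read so far. These numbers must satisfy:
\begin{enumerate}\itemsep 0pt
\item[(a)] $\nu(\emptyset)=1$, and $\nu(\tau)=\nu(\tau,v=T)+\nu(\tau,v=F)$ whenever some run that has read $\tau$ from $y$ reads $v$ next;
\item[(b)] $\nu(\tau)=0$ if $\tau$ falsifies a clause of $\Psi$;
\item[(c)] $\nu(\tau)=\nu(\rho)$ if $\tau$ and $\rho$ set the same variables and $\Psi_\tau=\Psi_\rho$;
\item[(d)] $0\leq\nu(\tau)\leq 2^{t-|\tau|}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:lp}
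An imitation exists, and one can be found deterministically in time polynomial in $n$, $m$ and $4^\ell$.
\end{lemma}

\begin{proof}
A set of at most $\ell$ variables meets at most $16k^2d^3t$ clauses, and $(1-q)^{16k^2d^3}\geq1-16k^2d^3q\geq 1/2$ by \eqref{eq:hyp}. So Lemma~\ref{lem:lll} gives
\begin{equation}\label{eq:upper}
\mu_\Psi(\sigma)\leq 2^{t-|\sigma|}\qquad\mbox{whenever }|\sigma|\leq\ell.
\end{equation}
Thus $\nu=\mu_\Psi$ satisfies (d), and it clearly satisfies (a), (b) and (c). The runs form a tree of depth at most $\ell$ with four branches for each variable read. By listing this tree we can write (a)--(d) as a linear program of size $4^{O(\ell)}$. A feasible rational linear program can be solved exactly in time polynomial in its size \cite{K}.
\end{proof}

\subsection{Patching a Solution}

Fix any imitation $\nu$. It need not come from a distribution on full assignments, but by (a) and (d) it can answer the queries of one run.

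\begin{procedure}
\caption{\textsc{Patch}. \textbf{Input:} an assignment $x$}
\begin{enumerate}\itemsep 0pt
\item Run \textsc{Explore} on $x$ and $y$, generating $y$ on demand: if $\tau$ has been generated so far and $v$ is read, give $y_v$ the value $u\in\{T,F\}$ with probability $\nu(\tau,v=u)/\nu(\tau)$.
\item If the run aborts, output \textsc{fail}. Otherwise output $x$ with its values on $U$ replaced by those of $y$.
\end{enumerate}
\end{procedure}

The ratios telescope. So a transcript $(\sigma,\tau)$ occurs with probability $\nu(\tau)$ if $x$ extends $\sigma$, and with probability zero otherwise. We come to the main step of the proof.

\begin{theorem}\label{thm:patch}
If $x$ is drawn from $\mu_\Psi$, then \textsc{Patch} fails with probability at most $\delta$, and it outputs each assignment $z$ with probability at most $\mu_\Psi(z)$.
\end{theorem}

\begin{proof}
A transcript $(\sigma,\tau)$ occurs with probability $\mu_\Psi(\sigma)\nu(\tau)$. By \eqref{eq:upper} and (d) this is at most $4^t\cdot4^{-|\sigma|}$, which is $4^t$ times its probability for uniform $x$ and $y$. So Lemma~\ref{lem:abort} gives the first claim.

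By (b), and because $x$ is a solution, a run that does not abort has a good transcript $(\sigma,\tau)$. Its output is $z$ exactly when $z$ extends $\sigma'$ and $x$ is obtained from $z$ by replacing $\sigma'$ with $\sigma$. Since $\Psi_\sigma=\Psi_{\sigma'}$, this $x$ is a solution if and only if $z$ is, so it has probability $\mu_\Psi(z)$. Therefore
$$\Pr[\mbox{output is }z]\;=\;\mu_\Psi(z)\sum_{\substack{(\sigma,\tau)\ \mathrm{good}\\ z\ \mathrm{extends}\ \sigma'}}\nu(\tau)\;=\;\mu_\Psi(z)\sum_{\substack{(\sigma,\tau)\ \mathrm{good}\\ z\ \mathrm{extends}\ \sigma}}\nu(\tau).$$
The second equality holds because $\nu(\tau)=\nu(\tau')$ by Lemma~\ref{lem:exchange} and (c), and because the exchange permutes the good transcripts. The last sum is the probability that \textsc{Patch} has a good transcript on input $z$, so it is at most one.
\end{proof}

Let $E$ be the event that $y$ satisfies $a$. The variables of $a$ are read first, so $E$ has the same probability for every input $x$. This probability is $p=1-\nu(\tau_a)$, where $\tau_a$ is the assignment to the variables of $a$ that falsifies $a$. Let \textsc{Patch}$^+$ be \textsc{Patch} conditioned on $E$: it draws the values of $y$ on $a$ from $\nu$ with $\tau_a$ excluded, and then continues as before.

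\begin{corollary}\label{cor:add}
Suppose $\delta\leq1/4$, and let $r=Z(\Psi+a)/Z(\Psi)$. Then $|p-r|\leq\delta$. If $x$ is drawn from $\mu_\Psi$, then the output of \textsc{Patch}$^+$ is within $4\delta$ of $\mu_{\Psi+a}$ in total variation distance.
\end{corollary}

\begin{proof}
Since $a\subseteq U$, an output other than \textsc{fail} satisfies $a$ if and only if $E$ occurs. So Theorem~\ref{thm:patch} gives $p\leq r+\delta$ and $1-p\leq 1-r+\delta$. In particular $p\geq 1-q-\delta\geq1/2$ by Lemma~\ref{lem:lll}.

Conditioned on $E$, the output is \textsc{fail} with probability at most $\delta/p$. It is an assignment $z$ with probability at most $(r/p)\,\mu_{\Psi+a}(z)\leq(1+\delta/p)\,\mu_{\Psi+a}(z)$. The total variation distance is the total excess over $\mu_{\Psi+a}$, which is at most $2\delta/p\leq4\delta$.
\end{proof}

\section{Applications}

It remains to choose $t$ and add the clauses one at a time. Let $L=2\log(n/\varepsilon)$, and note that $4m\leq4dn\leq 2^{k/2}n$ by \eqref{eq:hyp}. If $k\geq L$, then the fraction of assignments that are not solutions is at most $m2^{-k}\leq\varepsilon/4$. In that case the number $2^n$ and a uniformly random assignment are already accurate enough.

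So we assume $k<L$, which gives $4m\leq n^2/\varepsilon$, and set $t=\lceil 30L/k\rceil\leq 31L/k$. Then
$$\delta\leq 2^{-L}\leq\frac{\varepsilon}{4m}\qquad\mbox{and}\qquad 4^\ell=(n/\varepsilon)^{O(d^2k)}.$$
Let $a_1,\dots,a_m$ be the clauses, and let $\Phi_i$ consist of the first $i$ of them. For each $i$, use Lemma~\ref{lem:lp} to compute an imitation with $\Psi=\Phi_{i-1}$ and $a=a_i$. This takes time $(n/\varepsilon)^{O(d^2k)}$, and so does the remaining work in both algorithms. Write $p_i$, $r_i$ and \textsc{Patch}$^+_i$ for the corresponding objects in Corollary~\ref{cor:add}.

\subsection{Approximate Counting}

\begin{theorem}\label{thm:count}
If $k\geq12\log d+12\log k+40$, then a number $\widehat Z$ with $(1-\varepsilon)Z(\Phi)\leq\widehat Z\leq(1+\varepsilon)Z(\Phi)$ can be computed deterministically in time $(n/\varepsilon)^{O(d^2k)}$.
\end{theorem}

\begin{proof}
Output $\widehat Z=2^np_1\cdots p_m$. We have $Z(\Phi)=2^nr_1\cdots r_m$, where $r_i\geq1/2$ by Lemma~\ref{lem:lll} and $|p_i-r_i|\leq\delta$ by Corollary~\ref{cor:add}. So $\widehat Z/Z(\Phi)$ lies between $(1-2\delta)^m\geq1-\varepsilon$ and $(1+2\delta)^m\leq e^{\varepsilon/2}\leq1+\varepsilon$.
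\end{proof}

\subsection{Approximate Sampling}

\begin{theorem}\label{thm:sample}
If $k\geq12\log d+12\log k+40$, then an assignment whose distribution is within $\varepsilon$ of $\mu_\Phi$ in total variation distance can be generated in time $(n/\varepsilon)^{O(d^2k)}$.
\end{theorem}

\begin{proof}
Draw a uniformly random assignment, which has distribution $\mu_{\Phi_0}$. Apply \textsc{Patch}$^+_i$ to it for $i=1,\dots,m$ in turn, leaving \textsc{fail} unchanged if it occurs.\footnote{The random choices have known rational probabilities. To use only fair coins, run the algorithm with $\varepsilon/2$ and round these probabilities to $O(\ell+\log(m/\varepsilon))$ bits.} Applying the same randomized map to two distributions cannot increase their distance. So by Corollary~\ref{cor:add} and induction, the result after $i$ steps is within $4i\delta$ of $\mu_{\Phi_i}$. At the end, replace \textsc{fail} by an arbitrary assignment. The final distance is at most $4m\delta\leq\varepsilon$.
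\end{proof}

\section{Conclusion}

One involution shows that every feasible point of an elementary linear program behaves, near a given clause, like a uniformly random solution, and counting and sampling both follow. We did not try to optimize the constant $12$. Part of the loss is built into the notion of safety, since a clause of width $k$ is unsafe with probability $(3/4)^k$ but false only with probability $2^{-k}$. Indeed $2/\log(4/3)\approx4.82$ is the constant of Wang and Yin \cite{WY}. We do not know whether an equally short exchange argument can reach the optimal constant of \cite{LWYZZ}.

\end{document}
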